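# Structured Constrained Losses on Factor Graphs: An Exact Consistency Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for structured comp-sum and constrained losses assume that all outputs can be scored independently. Efficient algorithms instead need scores that decompose along a factor graph. We determine when the *structured constrained exponential loss* remains consistent under this restriction. For a target that averages a letter loss over positions, it is consistent on all factor graphs of every fixed order, for all long enough outputs, if and only if no letter costs more than twice as much as a uniformly random letter. In that case, we prove an $\mathcal H$-consistency bound that depends on the dimension of the score space rather than on the number of outputs.

The Hamming loss meets the criterion for every alphabet size $r$, whereas the structured logistic and sum-exponential losses can mislabel a fraction $1-2/r$ of the positions on noise-free data. For binary labels, we prove a bound on every factor graph, of any order and length. It rests on a new positivity theorem for the Fourier coefficients of the minimizer.

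## 1 Introduction

In tagging, segmentation and multi-label annotation, an output has many parts and the number of outputs is exponential. Models for these tasks score an output by adding terms that each involve a few parts. Markovian features and, more generally, factor graphs [Cortes et al., 2016] describe such scores.

Mao, Mohri, and Zhong [2023] showed that several classical surrogate losses for these tasks are inconsistent. They proposed two families with $\mathcal H$-consistency bounds, the structured comp-sum and structured constrained losses, and gave gradient algorithms for two comp-sum losses with Markovian features.

Their bounds and their algorithms concern different hypothesis sets. The bounds assume a symmetric and complete set, which realizes every score vector on the $r^l$ sequences of length $l$ over $r$ letters. Markovian features of order $k$ realize a space of dimension at most $lr^k$. Which of these losses remain consistent on such a space, and for which targets?

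This paper gives an exact answer for the constrained exponential loss with additive targets and long outputs.

**Previous work.** Appendix A gives a fuller account. The closest result is due to Osokin et al. [2017], who proved that a quadratic surrogate is consistent on any score subspace containing the columns of the target loss. Its unrestricted minimizer already lies in the subspace, so the restriction changes nothing. For the losses studied here, the unrestricted minimizer is a multiple of the logarithm of an additive function. It generally has interactions of all orders, so the restriction moves it. Recent extensions [Mohri and Zhong, 2026a,b] still assume symmetry and completeness.

**Structure of the paper.** We first show that a factor graph replaces the logarithm by a truncation of its Taylor series (Section 2). This yields negative results (Section 3), which we match with an $\mathcal H$-consistency bound (Section 4). We then treat binary labels without any length condition (Section 5) and give a gradient algorithm (Section 6).

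## 2 Preliminaries

**Learning scenario.** Let $\mathcal Y=\Delta^l$, with $|\Delta|=r\ge2$ and $n=r^l$. A scoring function $h$ predicts a maximizer $\mathsf h(x)$ of $h(x,\cdot)$, with any fixed tie-breaking rule. The target loss is $\mathsf L(h,x,y)=\ell(\mathsf h(x),y)$, where
$$\ell(y',y)=\frac1l\sum_{j=1}^l\ell_0(y'_j,y_j).$$
The *letter loss* $\ell_0(a,b)\in[0,1]$ vanishes exactly when $a=b$. The Hamming loss has $\ell_0(a,b)=1_{a\ne b}$. The symbol $\mathbb E$ denotes the uniform average over $\mathcal Y$ unless stated otherwise.

**Factor graphs.** A factor graph is a family $\mathcal F$ of nonempty subsets of $[l]$ that contains all singletons and is closed under taking nonempty subsets. Its *order* is the largest size of a member. Its *degree* $d$ is the largest number of members containing a given position.

Let $V$ be the space of functions $g(y)=\sum_{S\in\mathcal F}g_S(y_S)$ with $\mathbb Eg=0$. Its dimension is $D=\sum_{S\in\mathcal F}(r-1)^{|S|}$. The condition $\mathbb Eg=0$ is the constraint of the constrained losses. It affects neither predictions nor comp-sum losses.

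**Definition 1.** *A hypothesis set $\mathcal H$ is $\mathcal F$-complete if $\{h(x,\cdot):h\in\mathcal H\}=V$ for every $x$. The largest such set of measurable functions is denoted by $\mathcal H_{\mathcal F}$.*

**Surrogate losses.** We consider three convex losses of Mao et al. [2023], with averages taken over $y'$:
$$\begin{aligned}
\mathsf L^{\rm cstnd}_{\exp}&=\mathbb E\big[\ell(y',y)e^{h(x,y')}\big],\\
\mathsf L^{\rm comp}_{\log}&=\mathbb E\big[(1-\ell(y',y))\big(\log\mathbb Ee^{h(x,\cdot)}-h(x,y')\big)\big],\\
\mathsf L^{\rm comp}_{\exp}&=\mathbb E\big[e^{h(x,y')}\big]\ \mathbb E\big[(1-\ell(y',y))e^{-h(x,y')}\big].
\end{aligned}$$
Up to terms independent of $h$, these are the original losses divided by $n$, $n$ and $n^2$.

The *letter weight* is $w=\ell_0$ for the first loss and $w=1-\ell_0$ for the other two. Define
$$m(b)=\frac1r\sum_aw(a,b),\qquad \beta(w)=\max_{a,b}\frac{w(a,b)}{m(b)},\qquad \rho(w)=\frac{\max_bm(b)}{\min_bm(b)}.$$

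**Consistency guarantees.** Write $\mathcal R$ for the generalization error and $\mathcal R^*$ for its infimum over $\mathcal H$. The minimizability gap $\mathcal M$ is $\mathcal R^*$ minus the expected best-in-class conditional error. An $\mathcal H$-consistency bound [Awasthi et al., 2022] for a surrogate $\mathsf L'$ has the form
$$\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L,\mathcal H}\le\Gamma\big(\mathcal R_{\mathsf L'}(h)-\mathcal R^*_{\mathsf L',\mathcal H}+\mathcal M_{\mathsf L',\mathcal H}\big)-\mathcal M_{\mathsf L,\mathcal H}\tag{1}$$
for all $h\in\mathcal H$ and all distributions. The surrogate is *$\mathcal H$-consistent* if, for every distribution, each sequence minimizing its error over $\mathcal H$ also minimizes the target error. Both gaps vanish for $\mathcal H_{\mathcal F}$.

**Conditional regret.** Fix $x$, let $p$ be the conditional label distribution with marginals $p_j$, and identify $h$ with $h(x,\cdot)\in V$. Let $\epsilon$ and $t$ be the conditional target and surrogate regrets over $V$. Since $V$ can predict every output, $\epsilon$ is the regret against a Bayes output $y^*$. For concave $\Gamma$, Jensen's inequality reduces (1) to $\epsilon\le\Gamma(t)$.

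The conditional surrogate error $C(h)$ depends on $p$ through
$$q(y)=\frac1l\sum_jq_j(y_j),\qquad q_j(a)=\sum_bp_j(b)w(a,b).$$
For the constrained loss, $C(h)=\mathbb E[qe^h]$, and $q$ is the conditional target error.

Let $\bar q$ and $\bar q_j$ be the uniform means of $q$ and $q_j$. Set $z_j=q_j(y_j)/\bar q_j-1$ and $\omega_j=\bar q_j/(l\bar q)$. Then
$$q=\bar q(1+s),\qquad s=\sum_j\omega_jz_j,\qquad z_j\in[-1,\beta-1],\qquad \sum_j\omega_j=1,\qquad\omega_j\le\rho/l.$$
Write $\omega^S=\prod_{j\in S}\omega_j$, and similarly $z^S$. The terms of the Taylor series of $\log(1+s)$ indexed by $\mathcal F$ form the polynomial
$$T(z)=\sum_{S\in\mathcal F}(-1)^{|S|-1}(|S|-1)!\,\omega^Sz^S.$$

**Lemma 2 (Minimizers on factor graphs).** *For all $k\ge1$, $B\ge2$ and $\eta>0$, there is $l_0$ with the following property. Suppose that $\mathcal F$ has order at most $k$, that $\beta(w)\le B$, and that $l\ge\rho(w)l_0$. Then, for every $p$, the conditional error has a minimizer over $V$ of the form $h^*=\theta\,(T(z)+R(z))$, where*
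$$|R|\le\eta,\qquad|R(z)-R(z')|\le\eta\sum_j\omega_j|z_j-z'_j|.$$
*Here $\theta=-1,\ 1,\ \tfrac12$ for the three losses, respectively.*

The proof is in Appendix B. The lemma holds even where the Taylor series diverges. Its Lipschitz estimate lets us compare outputs that are arbitrarily close to a tie.

## 3 Negative results

**Theorem 3 (Negative results for $\beta>2$).** *Consider any of the three losses and assume that $\beta(w)>2$. There are an order $k$ and a letter $b$ for which the following holds. Let $\mathcal F$ consist of all nonempty sets of size at most $k$, and let the label be $(b,\dots,b)$ with probability one. For all large $l$, the conditional error has a minimizer over $V$ such that:*

1. *for $\mathsf L^{\rm cstnd}_{\exp}$, its target loss is more than twice the expected loss of a uniformly random output;*
2. *for $\mathsf L^{\rm comp}_{\log}$ and $\mathsf L^{\rm comp}_{\exp}$, where $k=2$ suffices, its target loss tends to $1-2/\beta(w)$ as $l\to\infty$.*

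The proof is in Appendix C. The threshold comes from the radius of convergence of $\log(1+s)$: when $\beta>2$, some outputs have $s>1$.

For the Hamming loss, $\beta(1-\ell_0)=r$. With all pairwise factors, both comp-sum losses therefore recover only about a fraction $2/r$ of a noise-free sequence. Appendix C also shows that the structured logistic loss fails with ordinary bigram features when $l\ge3$ and $r\ge3l$.

## 4 Structured constrained exponential loss

We now show that the obstruction of Theorem 3 is the only one for the constrained loss.

**Theorem 4 ($\mathcal H$-consistency bound of $\mathsf L^{\rm cstnd}_{\exp}$).** *For every $k$, there is $l_0(k)$, depending on $k$ only, with the following property. Assume that $\beta(\ell_0)\le2$ and $l\ge\rho(\ell_0)\,l_0(k)$. Then, for every factor graph of order at most $k$ and every $\mathcal F$-complete $\mathcal H$, the loss $\mathsf L^{\rm cstnd}_{\exp}$ satisfies (1) with*
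$$\Gamma(t)=37\sqrt{kDt}.$$

The proof is in Appendix D. Its main step shows that $T$ is non-decreasing in each variable on $[-1,1]^l$, whatever the graph. To do so, we write its derivatives as alternating sums of occupation times of a stopped random sequence.

In our normalization, the bound of Mao et al. [2023, Theorem 8] for unrestricted scores is $2\sqrt{nt}$ when $\max\ell=1$. Theorem 4 has $kD$ in place of $n=r^l$.

**Corollary 5 (Exact criterion).** *The following statements are equivalent.*

1. *For every $k$ and all sufficiently large $l$, the loss $\mathsf L^{\rm cstnd}_{\exp}$ is $\mathcal H_{\mathcal F}$-consistent for every factor graph of order at most $k$.*
2. *For every letter $b$, we have $\max_a\ell_0(a,b)\le\frac2r\sum_a\ell_0(a,b)$.*

The Hamming loss has $\beta(\ell_0)=r/(r-1)\le2$ and $\rho=1$, so the required length does not depend on the alphabet. By the triangle inequality, any metric with constant row sums also qualifies, such as the distance on a cycle.

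The ordinal loss $|a-b|/(r-1)$ on $\{1,\dots,r\}$ qualifies exactly when $r\le4$. The cases $r\le 4$ are checked directly, and the letter $b=2$ violates the criterion for $r\ge5$.

## 5 Factor graphs of arbitrary order and length

Lemma 2 needs $l$ to be large compared with $k$. We now give an argument with no such requirement.

Identify $\Delta$ with $\mathbb Z_r$. For a character $\chi$ of $\mathbb Z_r^l$, write $\hat f(\chi)=\mathbb E[f\bar\chi]$. Then $V$ consists of the real functions with spectrum in $\Sigma$, the set of characters whose support belongs to $\mathcal F$.

**Theorem 6 (Positivity of the minimizer).** *Let $q\colon\mathcal Y\to[0,\infty)$ be any nonzero function with $\hat q(\chi)\le0$ for all $\chi\ne1$. Suppose that $\mathbb E[qe^h]$ has a unique minimizer $h^*$ over $V$, as is the case when $q>0$. Then*
$$\widehat{h^*}(\chi)\ge-\hat q(\chi)/\mathbb Eq\ \ge0\quad(\chi\in\Sigma),\qquad\widehat{qe^{h^*}}(\chi)\le0\quad(\chi\ne1).$$
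*In particular, $h^*$ is maximal at the origin.*

The proof, in Appendix E, shows that gradient flow preserves the signs of the Fourier coefficients of $qe^h$. For the binary Hamming loss, every label distribution meets the sign assumption once a Bayes output is taken as the origin. This leads to the following bound.

**Theorem 7 ($\mathcal H$-consistency bound for binary labels).** *Let $r=2$ and let $\ell$ be the Hamming loss. For every $l$, every factor graph and every $\mathcal F$-complete $\mathcal H$, the loss $\mathsf L^{\rm cstnd}_{\exp}$ satisfies (1) with $\Gamma(t)=20\,l\,d\sqrt t$. If the order is at most $k$ and $l>3k$, it also satisfies (1) with $\Gamma(t)=7\sqrt{kDt}$.*

The proof is in Appendix F.

Theorem 6 also applies to some non-additive targets, on any alphabet. Let $\ell(y',y)$ be the fraction of windows $U$ with $y'_U\ne y_U$, for any family of windows covering $[l]$. Suppose that the label is obtained from a fixed sequence by resampling each letter uniformly and independently with probability $\delta\in(0,1)$. Take that sequence as the origin.

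The conditional target error $q$ is then positive. Each window $U$ contributes a negative multiple of $(1-\delta)^{|\operatorname{supp}\chi|}$ to $\hat q(\chi)$ for each $\chi\neq1$ supported in $U$. Thus, on every factor graph, $h^*$ has nonnegative coefficients and positive single-position coefficients. It therefore predicts exactly the uncorrupted sequence.

## 6 Optimization of $\mathsf L^{\rm cstnd}_{\exp}$

Consider Markovian scores $f(y')=\sum_jf_j(y'_{j-k+1},\dots,y'_j)$ and set $h=f-\mathbb Ef$. The loss at a label $y$ is
$$n^{-1}e^{-\mathbb Ef}\sum_{y'}\ell(y',y)e^{f(y')}.$$
The mean $\mathbb Ef$ is the sum of the means of the tables $f_j$.

For the remaining sum, we use the expectation-semiring construction of Eisner [2002]. Take two copies of the $k$-gram automaton with transition weights $e^{f_j}$. For each transition reading $a$ at position $j$, add a corresponding transition from the first copy to the second, with its weight multiplied by $\ell_0(a,y_j)/l$.

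A path that starts in the first copy and ends in the second switches exactly once. The total weight of these paths is thus the required sum. The forward–backward algorithm gives the loss and its gradient with respect to all tables in time $O(lr^k)$.

## 7 Conclusion

For additive targets and long outputs, the constrained exponential loss is consistent on all factor graphs of bounded order exactly when no letter costs more than twice the average. For the Hamming loss, it therefore has both a guarantee and an efficient algorithm on the same hypothesis sets.

The threshold $l_0(k)$ in Theorem 4 is not explicit. We removed it for binary labels, and we do not know whether it can be removed for larger alphabets.

## A Related work

**Consistency in structured prediction.** Constrained losses originate with Lee et al. [2004]. Mao et al. [2024] studied comp-sum and constrained losses for multi-label scores with one term per label, which is our order-one setting. Bounds governed by the projection onto a score subspace are due to Osokin et al. [2017]. Struminsky et al. [2018] extended them to subspaces on which the quadratic loss is inconsistent.

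Other surrogates also have guarantees on factor graphs. These include smooth losses decoded through estimated marginals [Nowak-Vila et al., 2019] and the max-min margin loss [Nowak-Vila et al., 2020]. Those results do not cover the losses above, and we do not claim better constants than theirs. Corro [2023] and Fei and Luo [2026] give negative results for separable and max-margin losses, respectively.

**Techniques.** Lemma 2 uses the orthogonal decomposition of Hoeffding [1948]. Minimizing $\mathbb E[qe^h]$ over $V$ rescales $q$ so that its factor marginals become uniform, which is an information projection in the sense of Csiszár [1975].

Griffiths' inequalities [Ginibre, 1970] use the fact that products preserve nonnegative Fourier coefficients, and so does Theorem 6. They deduce the signs of correlations from those of interactions. Theorem 6 determines the signs of interactions that are defined implicitly by the rescaling.

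## B Proof of Lemma 2

Here $O(\cdot)$ hides constants depending only on $k$ and $B$. Put $\omega=\max_j\omega_j\le1/l_0$ and $I=[-1,B-1]$. For uniform $y$, the values $z_j$ are independent centered random variables $Z_j\in I$. Write $\partial_S=\prod_{j\in S}\partial/\partial z_j$. Let $\mathbb E_j$ average over coordinate $j$, and let $\mathbb E_{-S}$ average over the coordinates outside $S$.

**Optimality condition.** Set $\alpha=0,1,\frac12$ for the three losses, respectively, and define
$$G_f=\frac{e^{\alpha f}}{\mathbb Ee^{\alpha f}}-\frac{(1+s)e^{(\alpha-1)f}}{\mathbb E[(1+s)e^{(\alpha-1)f}]}.$$
In each case, the derivative of $C$ at $\theta f$ in a direction $g\in V$ is a nonzero multiple of $\mathbb E[gG_f]$. By convexity, it suffices to find $f\in V$ with $G_f\perp V$. This means that
$$\Big[\prod_{j\in S}(\mathrm{Id}-\mathbb E_j)\Big]\mathbb E_{-S}G_f=0\qquad(S\in\mathcal F).\tag{2}$$

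**Parametrization.** The values of $Z_j$ cut $I$ into intervals. Call the products of such intervals *cells*. Let $u=(u_S)_{S\in\mathcal F}$, where $u_S\colon I^S\to\mathbb R$ is constant on each cell. These families form a finite-dimensional space, which we equip with the maximum norm. Define
$$f=\sum_{S\in\mathcal F}f_S,\qquad f_S(z_S)=\omega^S\,\mathbb E\int_{Z_S}^{z_S}u_S,$$
with one oriented integral for each coordinate in $S$.

Each $f_S$ is continuous and is multi-affine on cells. It is centered in each variable, since exchanging the limits of an integral changes its sign. Hence $f\in V$. The constants $u^0_S=(-1)^{|S|-1}(|S|-1)!$ give $f=T$.

For $A\subseteq U$, the function $\partial_Af_U$ is centered in each variable of $U\setminus A$ and is bounded by $\omega^UB^{|U\setminus A|}\|u\|$. Summing over $U$ gives, for every $A$ including $A=\emptyset$,
$$|\partial_Af|\le\omega^A\|u\|\prod_j(1+B\omega_j)\le\omega^Ae^B\|u\|.\tag{3}$$

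**Concentration.** Assume that $\|u-u^0\|\le1$. Write $\partial_Af=\omega^A(u_A+\xi_A)$, with $u_\emptyset=0$. By (3), $\xi_A=O(1)$.

Fix $A\subseteq S$ with $|S|\le k$, and fix $z_S$ in the interior of a cell. Group the terms of $\xi_A=\sum_{U\supsetneq A}\partial_Af_U/\omega^A$ according to $W=U\setminus S$. Different groups are orthogonal under $\mathbb E_{-S}$. The group $W=\emptyset$ is $O(\omega)$, and every other group is $O(\omega^W)$. Since $\sum_{W\ne\emptyset}(\omega^W)^2\le e^\omega-1$, we obtain
$$\mathbb E_{-S}\,\xi_A^2=O(\omega).\tag{4}$$
Likewise, $\mathbb E_{-S}\,s^2=O(\omega)$. Taking $S=\emptyset$ shows that both denominators in $G_f$ are $1+O(\sqrt\omega)$.

**Leading terms.** Let $\mathsf M_S(v)=\sum_\pi\prod_{A\in\pi}v_A$, summed over the partitions $\pi$ of $S$, with $\mathsf M_\emptyset=1$. For any real $\gamma$, the chain rule gives
$$\partial_Se^{\gamma f}=\omega^Se^{\gamma f}\,\mathsf M_S(\gamma(u+\xi)).$$
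Thus $\partial_SG_f/\omega^S$ is an $O(1)$-Lipschitz function of $s$, the two denominators, and $(\xi_A)_{A\subseteq S}$, where $\xi_\emptyset=f$.

Let $\Xi_S(u)$ be the average of $\mathbb E_{-S}\partial_SG_f/\omega^S$ on each cell of $I^S$. By (4),
$$\|\Xi(u)-\Psi(u)\|=O(\sqrt\omega),\tag{5}$$
where
$$\Psi_S(u)=\mathsf M_S(\alpha u)-\mathsf M_S((\alpha-1)u)-\sum_{j\in S}\mathsf M_{S\setminus\{j\}}((\alpha-1)u).$$

We have $\Psi(u^0)=0$. Indeed, for $\varphi=\log(1+\sum_jz_j)$, the number $\Psi_S(u^0)$ is the derivative $\partial_S$ at the origin of $e^{\alpha\varphi}-(1+\sum_jz_j)e^{(\alpha-1)\varphi}$, which vanishes identically.

Moreover, $\Psi_S(u)$ equals $u_S$ plus a polynomial in $(u_A)_{A\subsetneq S}$ that depends only on $|S|$ and $\alpha$. Solving in order of increasing $|S|$ gives a polynomial inverse. It satisfies $\|\Psi^{-1}(v)-u^0\|=O(\|v\|)$ for $\|v\|\le1$.

**Fixed point.** By (5), for large $l_0$, the continuous map $u\mapsto\Psi^{-1}(\Psi(u)-\Xi(u))$ sends the unit ball around $u^0$ into itself. Brouwer's theorem gives $u$ with $\Xi(u)=0$ and $\|u-u^0\|=O(\sqrt\omega)$.

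The left side of (2) equals $\mathbb E\int_{Z_S}^{z_S}\partial_S\mathbb E_{-S}G_f$. At any value $z_S$ taken by an output, this is a linear combination of integrals over whole cells. It therefore vanishes, and $\theta f$ is a minimizer.

Finally, $f$ is linear in $u$. Applying (3) to $u-u^0$ with $|A|\le1$ gives both estimates on $R=f-T$, once $l_0$ is large enough. ∎

## C Proofs of the negative results

**Proof of Theorem 3.** Let $(a,b)$ attain the maximum defining $\beta$. For the label $(b,\dots,b)$, we have $\omega_j=1/l$, and $s=\beta-1$ at the output $(a,\dots,a)$.

For fixed $i$, the terms of $s^i$ with a repeated index contribute $O(1/l)$. Hence, for fixed $k$, Lemma 2 gives, uniformly over outputs,
$$h^*=\theta\,T_k(s)+o(1),\qquad T_k(s)=\sum_{i=1}^k\frac{(-1)^{i-1}s^i}{i}.$$

Consider the constrained loss. For $|s|\le1$, we have $|T_k(s)|\le1+\log k$. For even $k$,
$$-T_k(\beta-1)=\int_0^{\beta-1}\frac{s^k-1}{1+s}\,ds,$$
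which grows exponentially because $\beta-1>1$. Choose $k$ so that it exceeds $2+\log k$. For large $l$, every maximizer of $h^*$ then has $s>1$. Its target loss is $\bar q(1+s)>2\bar q$, and $\bar q$ is the expected loss of a uniformly random output.

Consider the comp-sum losses. Here $\max_aw(a,b)=1$, so $\bar q=1/\beta$. The function $T_2(s)=s-s^2/2$ has its unique maximum at $s=1$. The attainable values of $s$ are $O(1/l)$-dense in an interval containing $[0,\beta-1]$. Thus every maximizer of $h^*$ has $s=1+o(1)$, and its target loss is $1-\bar q(1+s)=1-2/\beta+o(1)$. ∎

**Bigram features.** Take the Hamming loss, a deterministic label and $l\ge3$. Let $\iota_j$ indicate that position $j$ is correct, and put $c_i=(l-i)/r$. The structured logistic loss is minimized by the Markov chain whose adjacent marginals match those of $q/\sum_y q(y)$:
$$e^{h^*}\propto\frac{\prod_{j<l}(c_2+\iota_j+\iota_{j+1})}{\prod_{1<j<l}(c_1+\iota_j)}.$$
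Making one interior letter of the true sequence wrong multiplies this by $\big(\frac{1+c_2}{2+c_2}\big)^2\frac{1+c_1}{c_1}$. This factor exceeds $1$ when $r\ge3l$, so the true sequence is not predicted.

## D Proof of Theorem 4

**Lemma 8.** *Let $0\le c\le1$ and $z\in[-1,c]^l$. For every factor graph and every $j$, we have $\partial_jT(z)\ge(1-c)\,\omega_j$.*

*Proof.* Draw independent pairs $(j_i,\zeta_i)$, $i\ge1$. The position $j_i$ has law $(\omega_1,\dots,\omega_l)$, and $\zeta_i\in\{1,-c\}$ has conditional mean $-z_{j_i}$. Call draw $i$ *marked* if $\zeta_i=-c$, and let $N_i$ count the marks among the first $i$ draws. Expectations in this proof refer to these draws.

Let $\tau$ be the first $i\ge1$ at which $j,j_1,\dots,j_i$ are not distinct or do not form a member of $\mathcal F$. Since $\mathcal F$ is closed under subsets and a set $S$ has $|S|!$ orderings,
$$\frac{\partial_jT(z)}{\omega_j}=\sum_{\substack{S\not\ni j\\ S\cup\{j\}\in\mathcal F}}|S|!\,\omega^S(-z)^S=\sum_{i\ge0}\mathbb E[1_{i<\tau}\,\zeta_1\cdots\zeta_i]=\sum_{m\ge0}(-c)^ma_m,$$
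where $a_m=\sum_{i\ge0}\Pr(i<\tau,\ N_i=m)$. Note that $a_0\ge1$.

Let $\pi$ be the probability that a draw is marked. If $\pi=0$, the sum equals $a_0$ and we are done. Otherwise, since draw $i+1$ is independent of the first $i$ draws,
$$\pi a_m=\sum_{i\ge0}\Pr(i<\tau,\ N_i=m,\ N_{i+1}=m+1)=\Pr(N_\tau\ge m+1).$$
So $a_m$ is non-increasing, and the alternating sum is at least $a_0-ca_1\ge1-c$. ∎

**Lemma 9.** *Let $h^*$ minimize $C(h)=\mathbb E[qe^h]$ over $V$, with $0\le q\le2\bar q$. Suppose that $\gamma\in(0,1]$ and $\mu>0$ satisfy*
$$h^*(y^*)-h^*(y)\ge\gamma\,\frac{q(y)-q(y^*)}{\bar q},\qquad\mathbb E[qe^{h^*}g^2]\ge\mu\bar q\,\mathbb Eg^2$$
*for all $y\in\mathcal Y$ and $g\in V$. Then every $h\in V$ satisfies $\epsilon^2\le12\bar qDt/(\mu\gamma^2)$.*

*Proof.* Assume that $\epsilon>0$. The prediction of $h$ scores at least as high as $y^*$, so
$$\|h-h^*\|_\infty\ge\sigma:=\frac{\gamma\epsilon}{2\bar q},\qquad\sigma\le1.$$
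Let $g$ be the positive multiple of $h-h^*$ with $\|g\|_\infty=\sigma$. As $g$ is a combination of $D$ characters, Cauchy–Schwarz gives $\mathbb Eg^2\ge\sigma^2/D$.

We now use convexity, the optimality condition $\mathbb E[qe^{h^*}g]=0$, and $e^v-1-v\ge v^2/3$ for $|v|\le1$. They give
$$t\ge C(h^*+g)-C(h^*)=\mathbb E[qe^{h^*}(e^g-1-g)]\ge\frac{\mu\bar q\sigma^2}{3D}.\qquad∎$$

**Proof of Theorem 4.** Apply Lemma 2 with $B=2$ and $\eta=1/4$, taking $l_0(k)\ge36k$. Then $h^*=-(T+R)$ and $z\in[-1,1]^l$. We check the two conditions of Lemma 9.

The Bayes output minimizes each $z_j$. Its vector $z^*$ thus satisfies $z^*\le0$ and $z^*\le z$ for every output. For $c\in[0,1]$, the point $(1-c)z^*+cz$ lies in $[-1,c]^l$. Integrating Lemma 8 along this segment gives
$$T(z)-T(z^*)\ge\frac12\sum_j\omega_j(z_j-z_j^*).$$
The sum on the right equals $(q(y)-q(y^*))/\bar q$. With the Lipschitz bound on $R$, the first condition holds for $\gamma=1/4$.

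Next, $|T|\le\sum_{i\le k}1/i\le1+\log k$, so $e^{h^*}\ge e^{-5/4}/k\ge2/(7k)$.

For $g\in V$, put $g_j=g-\mathbb E_jg$. By Parseval's identity, $\sum_j\|g_j\|_2^2\le k\|g\|_2^2$. Since $\mathbb E[z_j(\mathbb E_jg)^2]=0$ and $|z_j|\le1$, we have $|\mathbb E[z_jg^2]|\le3\|g\|_2\|g_j\|_2$. Cauchy–Schwarz then gives
$$|\mathbb E[sg^2]|\le3\sqrt{k\max_j\omega_j}\;\mathbb Eg^2\le\tfrac12\mathbb Eg^2.$$
Hence $\mathbb E[qg^2]\ge\frac12\bar q\,\mathbb Eg^2$, and the second condition holds for $\mu=1/(7k)$.

As $\bar q\le1$, Lemma 9 yields $\epsilon^2\le1344\,kDt\le37^2kDt$. ∎

Corollary 5 follows from this bound and from Theorem 3, applied to a distribution with a single input.

## E Proof of Theorem 6

We allow an additional linear term, which is needed in Appendix F.

**Lemma 10.** *Let $q\ge0$ be nonzero. Let $c\in V$ satisfy $0\le\hat c(\chi)\le-\hat q(\chi)$ for all $\chi\ne1$. Let $(h_\tau)_{\tau\ge0}$ be the gradient flow in $V$ of $J(h)=\mathbb E[qe^h+ch]$, started at $0$. Then $J(h_\tau)\to\inf_VJ$, all nonconstant Fourier coefficients of $qe^{h_\tau}$ are nonpositive, and*
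$$\widehat{h_\tau}(\chi)\ge\frac{-\hat q(\chi)-\hat c(\chi)}{\mathbb Eq}\,\big(1-e^{-\tau\,\mathbb Eq}\big)\qquad(\chi\in\Sigma).$$

*Proof.* The function $J$ is smooth and convex, so the gradient norm does not increase along the flow. The flow therefore exists for all times. For any $h\in V$, convexity gives
$$\frac{d}{d\tau}\tfrac12\|h_\tau-h\|_2^2\le J(h)-J(h_\tau).$$
Since $J(h_\tau)$ is non-increasing, it follows that $J(h_\tau)\le J(h)+\|h\|_2^2/(2\tau)$.

The functions $q$ and $c$ are even, hence so is $h_\tau$, and all coefficients below are real. Put
$$Q=qe^{h_\tau},\qquad M(\tau)=\mathbb EQ,\qquad v_\chi=-\hat Q(\chi)-\hat c(\chi)\quad(\chi\ne1).$$
The flow is $\dot h_\tau=\sum_{\psi\in\Sigma}v_\psi\psi$. Taking Fourier coefficients in $\dot Q=Q\dot h_\tau$ gives
$$\dot v_\chi=-M(\tau)\,1_{\chi\in\Sigma}\,v_\chi+\sum_{\psi\in\Sigma\setminus\{\chi\}}v_\psi\big(v_{\chi\bar\psi}+\hat c(\chi\bar\psi)\big),\qquad v(0)\ge0.\tag{6}$$

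We claim that $v$ stays nonnegative. Regard $M$ as a given function of time, and replace each coordinate of $v$ inside the sum by its positive part. A solution of the modified system satisfies $\dot v_\chi\ge-M1_{\chi\in\Sigma}v_\chi$, so it stays nonnegative. It therefore also solves (6), and uniqueness proves the claim.

Consequently, $\hat Q(\chi)\le0$ for $\chi\ne1$, and $\dot M=\sum_{\psi\in\Sigma}v_\psi\hat Q(\bar\psi)\le0$. Thus $M\le\mathbb Eq$, and (6) gives $v_\chi(\tau)\ge v_\chi(0)e^{-\tau\,\mathbb Eq}$. Integrating proves the bound on $\widehat{h_\tau}$. ∎

**Proof of Theorem 6.** If $q>0$, the objective is strictly convex. It is also coercive, because every nonzero element of $V$ is positive somewhere, so it has a unique minimizer.

In finite dimension, every minimizing sequence of a finite convex function with a unique minimizer converges to that minimizer. Apply Lemma 10 with $c=0$ and let $\tau\to\infty$. ∎

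## F Proof of Theorem 7

Write $\mathcal Y=\{\pm1\}^l$, with $y^*=(1,\dots,1)$ and $\chi_S(y)=\prod_{j\in S}y_j$. Let $|y|$ count the negative coordinates of $y$. For some $a_j\in[0,1/l]$,
$$q(y)=\frac12\Big(1-\sum_ja_jy_j\Big)\ge\frac{|y|}{2l}.\tag{7}$$
If $h$ predicts $\hat y$, then $\epsilon=\sum_{j:\hat y_j=-1}a_j$.

### F.1 Arbitrary factor graphs

Assume that $\epsilon>0$. Set
$$\mathcal A=\{S\in\mathcal F:\chi_S(\hat y)=-1\},\qquad\kappa=\sum_{S\in\mathcal A}(1-\chi_S),\qquad\Lambda=4ld.$$
By (7), $0\le\kappa(y)\le2d|y|\le\Lambda q(y)$.

Fix $0<\lambda\le1/\Lambda$. Apply Lemma 10 to the weight $q+\lambda\kappa$, whose mean is at most $1$, with $c=\lambda\sum_{S\in\mathcal A}\chi_S$. It gives $J(h_\tau)\le J(h)+o(1)$ as $\tau\to\infty$, and
$$\mathbb E[ch_\tau]\ge\lambda\sum_{S\in\mathcal A}\big(-\hat q(\chi_S)\big)-o(1)=\frac{\lambda\epsilon}2-o(1).$$
On the other hand, $\mathbb E[ch]=\frac\lambda2\big(h(y^*)-h(\hat y)\big)\le0$.

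Put $u=e^{h/2}$, $u'=e^{h_\tau/2}$ and $t'=C(h_\tau)-\inf_VC$. The last three inequalities give
$$\frac{\lambda\epsilon}2\le t-t'+\lambda\,\mathbb E[\kappa(u^2-u'^2)]+o(1).\tag{8}$$
Pointwise,
$$\lambda\kappa(u^2-u'^2)\le2\lambda\Lambda\,q\,u|u-u'|\le q(u-u')^2+\lambda^2\Lambda^2qu^2.$$
The two terms on the right satisfy
$$\mathbb E[q(u-u')^2]=C(h)+C(h_\tau)-2C\big(\tfrac{h+h_\tau}2\big)\le t+t',\qquad\mathbb E[qu^2]\le C(0)+t=\tfrac12+t.$$

Substituting in (8) cancels $t'$. Letting $\tau\to\infty$ gives $\lambda\epsilon/2\le3t+\lambda^2\Lambda^2/2$. The choice $\lambda=\epsilon/(2\Lambda^2)$ yields $\epsilon^2\le24\Lambda^2t\le(20ld)^2t$. ∎

### F.2 The case $l>3k$

Let $\nu$ be the average of $1-\chi_U$ over all sets $U$ of size $3k+1$. By (7),
$$0\le\nu(y)\le2(3k+1)|y|/l\le16k\,q(y).$$
Moreover, $\mathbb E[\nu f]=\mathbb Ef$ for every polynomial $f$ of degree at most $3k$.

For nonzero $g\in V$, we thus have $\mathbb E[\nu g]=0$ and $\mathbb E[\nu g^2]>0$. So $g$ is positive at some point where $q>0$. Hence $C$ is coercive and strictly convex on $V$, and Theorem 6 applies to its minimizer $h^*$.

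All coefficients of $h^*$ are nonnegative, and that of $y_j$ is at least $a_j$. Therefore
$$h^*(y^*)-h^*(y)\ge2\sum_{j:y_j=-1}a_j,$$
which is the first condition of Lemma 9 with $\gamma=1$ and $\bar q=1/2$.

Let $Q=qe^{h^*}$. Given $g\in V$, let $\tilde g$ have the absolute values of its Fourier coefficients. The nonconstant coefficients of $Q$ are nonpositive, so $\mathbb E[Qg^2]\ge\mathbb E[Q\tilde g^2]$. Since $e^{h^*}\ge1+h^*$,
$$16k\,\mathbb E[Q\tilde g^2]\ge\mathbb E[\nu(1+h^*)\tilde g^2]=\mathbb E[(1+h^*)\tilde g^2]\ge\mathbb Eg^2.$$
The last step holds because $h^*$ and $\tilde g$ have nonnegative coefficients. This is the second condition of Lemma 9 with $\mu=1/(8k)$. We conclude that $\epsilon^2\le48\,kDt\le7^2kDt$. ∎
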